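\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Stable reconstruction of positive step densities\\ from extensive entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized R\'enyi entropies of Sonnino and Steinbrecher are extensive,
are derived from norms, and were proposed as a means of identifying a joint
distribution up to a relabelling of each variable. They do not have this last
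property, even for strictly positive $6\times6$ tables. We consider instead the
extensive entropies derived from box norms. For $N\geq2$ variables, we prove
that they determine every strictly positive density that is constant on the
cells of a finite grid, up to measure preserving changes of the separate
variables, among all densities on all products of $N$ standard probability
spaces. Thus, for positive weights, complete $N$-partite hypergraphs suffice
in the $N$-partite form of Lov\'asz's theorem on homomorphism numbers. The
proof uses the Frobenius map of a finite field. If the competing density obeys
a uniform upper bound, the reconstruction is H\"older stable in an $L^2$
distance and needs only finitely many data: box entropies of the density and
of its two-block groupings, and the R\'enyi entropy of order two. The full
list of these data determines a Baire generic bounded density. Counter
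examples show that neither positivity nor the finite grid can simply be
dropped.
\end{abstract}

\section{Introduction}

The R\'enyi entropies of order greater than one have three useful features.
They are extensive. They are logarithms of norms, so that their errors are
controlled by the triangle inequality. Finally they are \emph{complete}: on a
finite phase space they determine the probability density function (PDF) up to
a permutation of the states. For a single variable, the first two features and
permutation symmetry already single out the $\ell^p$ norms \cite{AN}.

If the phase space is a Cartesian product of factors with different physical
meanings, only relabellings of the separate factors should count as
symmetries. For this situation Sonnino and Steinbrecher introduced the
generalized R\'enyi entropies (GRE), which are built from mixed Lebesgue norms
\cite{SS14}. In \cite{SS16} they extended the GRE to $N$ factors and studied
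their extensivity and numerical stability. They also stated the corresponding
completeness property: the GRE, taken in both orders of the variables, should
determine a table of probabilities up to permutations of its rows and of its
columns \cite[Subsections 3.1.2 and 3.4]{SS16}. This statement is not correct.
A GRE is unchanged when each row is permuted separately, so it does not see how
the rows are aligned with each other. The same is true of all the conditional
entropies recently classified by Rubboli, Haapasalo and Tomamichel \cite{RHT}.
The question behind the statement therefore remains: can a joint distribution
be reconstructed, in a stable way, from entropies that are extensive and are
logarithms of norms?

If norms are not required, the answer is classical. Lov\'asz proved that a
graph, and later that a weighted graph without twins, is determined by the
numbers of homomorphisms into it from \emph{all} finite graphs \cite{L67,L06}.
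Borgs, Chayes and Lov\'asz extended this to bounded measurable kernels
\cite{BCL}. Lov\'asz and S\'os proved that a step kernel is determined, among
all kernels, by finitely many homomorphism densities \cite{LSos}; see
\cite{GKP} for smaller test graphs. All these invariants are multiplicative.
However, they give norms only for very special test graphs, which must in
particular be edge-transitive \cite{Hat,Sid}. The basic examples are the
complete bipartite graphs and, for $N$ variables, the complete $N$-partite
hypergraphs. They define the \emph{box norms}, also called grid norms
\cite{Gow,Hat,KLM}.

Such a symmetric family might be expected to retain little information. It
does recognize constant kernels, by the bipartite form of the theorem of Chung,
Graham and Wilson \cite{CGW}. But the densities of all complete graphs do not
even recognize constants \cite{ST}, and the related question of S\'os on edge
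counts of random samples is already delicate for kernels with two steps
\cite{CKP}.

Our main result is that the box norms nevertheless determine \emph{every
strictly positive step kernel, among all non-negative kernels}, in any number
$N\geq2$ of variables (Theorem~\ref{thm:complete}). In particular, the
associated entropies determine every strictly positive finite table up to
relabellings of its variables. To our knowledge this is new even for matrices.
The idea is that, in a field of positive characteristic, a large sample behaves
like a small sample whose points have very different multiplicities, and these
multiplicities serve as labels. Passing from a finitely generated ring to a
finite field is a standard device \cite{Serre}, and so is the use of a prime to
cancel most terms of a symmetric count, for example in the theory of
evasiveness \cite{KSS}.

The second result concerns the stability of this inverse problem. As in
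\cite{SS16} we impose a stabilizing condition, here an upper bound on the
unknown PDF. Then finitely many extensive entropies control its $L^2$ distance
from a given positive step PDF, with a H\"older estimate that does not depend
on the phase space of the unknown PDF (Theorem~\ref{thm:stable}). The constants
depend on the step PDF and on the bound, and are not explicit. It follows that
a Baire generic bounded PDF can be reconstructed too. We do not obtain
completeness for all PDFs: for box entropies it is false.

The plan is the following. Section~\ref{sec:problem} formulates the problem and
gives the counter example for the GRE. Section~\ref{sec:box} defines the box
entropies and lists their elementary properties. Section~\ref{sec:main}
contains the two theorems, the arithmetic argument, and two counter examples
that delimit them. The measure theoretic step and the proof of stability are in
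the Appendix.

\section{The reconstruction problem}\label{sec:problem}

\subsection{Definitions and notations}

Throughout, $N\geq2$, and a phase space is a product
\[
(\Omega,m)=(\Omega_1,m_1)\times\dots\times(\Omega_N,m_N)
\]
of standard probability spaces, which may have atoms. A \emph{kernel} is a
measurable function $\Omega\to[0,\infty)$, and a PDF is a kernel with integral
one. A finite table of probabilities is regarded as a PDF with respect to the
uniform measures. Two kernels that we compare may live on different phase
spaces.

\begin{definition}
A kernel $f$ is a \emph{step kernel} if each $\Omega_k$ has a finite partition
such that $f$ is almost everywhere constant on every product of cells. It is
\emph{positive} if $f>0$ almost everywhere. Discard the null cells, and merge
two cells of the same factor whenever the corresponding sections of $f$
coincide. The result is the \emph{reduced table} of $f$: an array on a product
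$I_1\times\dots\times I_N$ of finite sets with positive weights $\mu_k$. Two
step kernels are \emph{equivalent} if weight preserving bijections of the
separate factors carry one reduced table to the other.
\end{definition}

Two tables of size $n_1\times\dots\times n_N$ are equivalent exactly when they
differ by an element of the product
$\mathcal S_{n_1}\times\dots\times\mathcal S_{n_N}$ of permutation groups. We
measure the error of a reconstruction by a distance of Gromov--Wasserstein
type:
\begin{equation}\label{eq:delta}
\delta(f,g)=\inf_{\lambda_1,\dots,\lambda_N}
\left[\int|f(x)-g(x')|^2\prod_{k=1}^N d\lambda_k(x_k,x'_k)\right]^{1/2},
\end{equation}
where $\lambda_k$ runs over the couplings of the $k$-th factors of the two
phase spaces. The triangle inequality follows by gluing couplings. The distance
vanishes between equivalent step kernels, and between a kernel and its
pull-back by measure preserving maps of the factors. It is at least
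$|\,\|f\|_2-\|g\|_2|$, and it is at most $\|f-g\|_2$ when the phase spaces
coincide.

\subsection{Counter example 1, the GRE are not complete}\label{sec:cex1}

Let $B_1$ and $B_2$ be the $6\times6$ bipartite adjacency matrices of a cycle
of length twelve and of two disjoint hexagons. Let $J$ be the matrix of ones,
and put
\begin{equation}\label{eq:tables}
p^{(1)}=(J+B_1)/48,\qquad p^{(2)}=(J+B_2)/48 .
\end{equation}
In both tables, every row and every column is a rearrangement of
$(2,2,1,1,1,1)/48$. Hence the sums
\[
\sum_i\Big[\sum_j p_{ij}^{\,w}\Big]^v,\qquad
\sum_j\Big[\sum_i p_{ij}^{\,w}\Big]^v,
\]
which define the GRE, agree for all $v,w>0$. The tables are not equivalent,
since the larger entries form a connected graph in only one of them.

\section{The box entropies}\label{sec:box}

\subsection{Motivation and definition}

For an integer $b$, the integral
$\int[\int\rho(x,y)^q\,dm_2(y)]^b\,dm_1(x)$ that defines a GRE involves one
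replica of $x$ and $b$ replicas of $y$. In order to compare different rows, we
replicate all the variables.

For a vector $\ba=(a_1,\dots,a_N)$ of positive integers, put
$[\ba]=\prod_k\{1,\dots,a_k\}$ and $|\ba|=\prod_k a_k$. Let
$X^k_1,X^k_2,\dots$ be samples from $m_k$, all independent, and write
$X_\bi=(X^1_{i_1},\dots,X^N_{i_N})$. For a kernel $f$, define
\begin{equation}\label{eq:Z}
Z_\ba[f]=\E\prod_{\bi\in[\ba]}f(X_\bi)\in[0,\infty].
\end{equation}
This is the homomorphism density in $f$ of the complete $N$-partite hypergraph
with parts of sizes $a_1,\dots,a_N$.

\begin{definition}
For $q\geq1$ put $\|f\|_{\ba,q}=Z_\ba[\,|f|^q]^{1/(q|\ba|)}$. If $q|\ba|>1$,
the \emph{box entropy} of a PDF $\rho$ is
\begin{equation}\label{eq:S}
S_{\ba,q}[\rho]=\frac{1}{1-q|\ba|}\log Z_\ba[\rho^q]
=\frac{q|\ba|}{1-q|\ba|}\log\|\rho\|_{\ba,q}.
\end{equation}
\end{definition}

\subsection{Properties of the box entropies}

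\subsubsection{Particular cases, extensivity and symmetry}

For $\ba=\mathbf 1=(1,\dots,1)$ we obtain the R\'enyi entropy of order $q$. For
$N=2$, $q>1$ and $\ba=(1,b)$ or $(b,1)$ we obtain constant multiples of the GRE
in the two orders.

Suppose that each factor is itself a product $\Omega_k'\times\Omega_k''$, with
the product measure, and that $\rho=\rho'\otimes\rho''$. Then the expectation
in Eq.~(\ref{eq:Z}) factorizes, so
\[
S_{\ba,q}[\rho'\otimes\rho'']=S_{\ba,q}[\rho']+S_{\ba,q}[\rho''].
\]
Eq.~(\ref{eq:Z}) also shows that $Z_\ba$ is invariant under pull-back by a
product $T_1\times\dots\times T_N$ of measure preserving maps.

\subsubsection{Geometric properties and direct stability}

The next fact is known \cite{Gow,Hat}. We recall its short proof.

\begin{proposition}\label{prop:norm}
$\|\cdot\|_{\ba,q}$ is a norm on the space where it is finite, and
$\|f\|_{q}\leq\|f\|_{\ba,q}\leq\|f\|_{q|\ba|}$.
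\end{proposition}

\begin{proof}
For kernels $f_\bi$ we have
\begin{equation}\label{eq:holder}
\E\prod_{\bi\in[\ba]}f_\bi(X_\bi)\leq\prod_{\bi\in[\ba]}Z_\ba[f_\bi]^{1/|\ba|}.
\end{equation}
Indeed, with the other samples fixed, the expectation over the samples from
$m_k$ is a product of $a_k$ terms. H\"older's inequality bounds the left side
by the geometric mean of $a_k$ expressions of the same form, in which $f_\bi$
no longer depends on $i_k$. Doing this for each $k$ gives
Eq.~(\ref{eq:holder}). Expanding $Z_\ba[\,|f|+|g|\,]$ now gives the triangle
inequality for $q=1$. For $q>1$ the unit ball is convex because $t\mapsto t^q$
is convex. The lower bound is Eq.~(\ref{eq:holder}) with all functions but one
equal to $1$, and the upper bound is H\"older's inequality.
\end{proof}

Consequently $S_{\ba,q}$ does not decrease when $\rho$ is replaced by a convex
combination of its pull-backs by product transformations. This is an H-theorem
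for randomly driven subsystems that do not interact. Stability in the sense of
\cite{SS16} follows as well. Let $1<r=q|\ba|<p$, define $\theta$ by
$1/r=\theta+(1-\theta)/p$, and let $\rho,\sigma$ be PDFs on the same space with
$L^p$ norms at most $M$. Their box norms are at least $1$, so interpolation
gives
\[
|S_{\ba,q}[\rho]-S_{\ba,q}[\sigma]|\leq\frac{r}{r-1}\|\rho-\sigma\|_r
\leq\frac{r}{r-1}(2M)^{1-\theta}\|\rho-\sigma\|_1^{\theta}.
\]

\section{Completeness and inverse stability}\label{sec:main}

\subsection{Completeness}

\begin{theorem}\label{thm:complete}
Let $N\geq2$, let $f$ be a positive step kernel, and let $g$ be an arbitrary
kernel in $N$ variables. If $Z_\ba[g]=Z_\ba[f]$ for all $\ba$, then $g$ is a
step kernel equivalent to $f$.

In particular, let $\rho$ be a positive step PDF and $\sigma$ an arbitrary PDF.
If, for one value $q\geq1$, we have $S_{\ba,q}[\sigma]=S_{\ba,q}[\rho]$ for all
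$\ba$ with $q|\ba|>1$, then $\sigma$ is a step PDF equivalent to $\rho$.
\end{theorem}

\begin{proof}
The second assertion is the first one for $f=\rho^q$ and $g=\sigma^q$; the case
$q|\ba|=1$ is supplied by normalization. We prove the first in four steps.

\emph{Step 1. From moments to laws.} For $\ba'=(a_1,\dots,a_{N-1})$ consider
the random variable
\begin{equation}\label{eq:C}
C_{\ba'}[f]=\int_{\Omega_N}\prod_{\bi\in[\ba']}f(X_\bi,y)\,dm_N(y).
\end{equation}
Its $b$-th moment is $Z_{(\ba',b)}[f]$, so $C_{\ba'}[g]$ has the same moments.
The variable $C_{\ba'}[f]$ takes values in a finite set $V$. With
$p(t)=\prod_{v\in V}(t-v)$ we get $\E\,p(C_{\ba'}[g])^2=0$, so
$C_{\ba'}[g]\in V$ almost surely. Lagrange interpolation now gives
\begin{equation}\label{eq:laws}
\PP(C_{\ba'}[f]=v)=\PP(C_{\ba'}[g]=v)\qquad\text{for all }\ba'\text{ and }v.
\end{equation}
The same holds when the integration in Eq.~(\ref{eq:C}) is over any other
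factor. By Lemma~\ref{lem:step} of the Appendix, $g$ is a step kernel. From now
on $f$ and $g$ denote the reduced tables, with weights $\mu_k$ and $\nu_k$. At
this stage $g$ may have zeros.

\emph{Step 2. Samples with multiplicities.} Fix $r\geq1$. Let
$\xi=(\xi^k_i)$, with $k<N$ and $i\leq r$, be independent samples from the
weights $\mu_k$. For positive real variables $t=(t^k_i)$ and
$\bi\in\{1,\dots,r\}^{N-1}$, write $t_\bi=\prod_{k<N}t^k_{i_k}$, and put
\begin{equation}\label{eq:F}
F_\xi(t)=\sum_y\mu_N(y)\prod_{\bi}f(\xi_\bi,y)^{t_\bi}.
\end{equation}
Define $G_\eta(t)$ in the same way from $g$ and a sample $\eta$ of its factors.
Let $\mathcal F$ be the finite set of all functions that occur as $F_\xi$ or
$G_\eta$.

For every infinite set $E\subset(0,\infty)$ there is a point $t$, with all
coordinates in $E$, at which the members of $\mathcal F$ take distinct values.
To see this, consider the product of their pairwise differences. It is a
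non-zero real analytic function. In each single variable it has the form
$\sum_jc_je^{\lambda_jt}$, with finitely many real $\lambda_j$. Such a sum
either has finitely many zeros or vanishes identically, by Rolle's theorem. If
the product vanished whenever all coordinates lie in $E$, then, freeing one
variable at a time, it would vanish everywhere.

\emph{Step 3. The random functions $F_\xi$ and $G_\eta$ have the same law.}
Suppose instead that, for some $F\in\mathcal F$,
\[
\Delta=\PP(F_\xi=F)-\PP(G_\eta=F)\neq0 .
\]
Let $R$ be the subring of $\mathbb R$ generated by $1/\Delta$ and the weights
$\mu_k(x),\nu_k(x)$. It contains $\Delta$. A field that is finitely generated
as a ring is finite (see \cite{Serre}), so the quotient of $R$ by a maximal
ideal is a finite field, say with $s$ elements. Write $\equiv$ for equality in
this field. Since $\Delta$ is invertible in $R$, we have $\Delta\not\equiv0$.

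By Step 2, choose $t$ with coordinates in $\{s,s^2,s^3,\dots\}$ at which the
members of $\mathcal F$ take distinct values. Put $a_k=\sum_{i\leq r}t^k_i$ for
$k<N$. On polynomials over our field, the $s$-th power map is additive and
fixes the coefficients. Hence, with indeterminates $z_{k,x}$,
\begin{equation}\label{eq:frob}
\prod_{k<N}\Big(\sum_x\mu_k(x)\,z_{k,x}\Big)^{a_k}\equiv
\prod_{k<N}\prod_{i\leq r}\Big(\sum_x\mu_k(x)\,z_{k,x}^{\,t^k_i}\Big).
\end{equation}
Before reduction, the two sides are the probability generating functions of
the two random arrays
\[
n_k(x)=\#\{i\leq a_k:X^k_i=x\},\qquad
\tilde n_k(x)=\sum_{i:\,\xi^k_i=x}t^k_i .
\]
For an array $n$ of non-negative integers put, with $0^0=1$,
\[
c(n)=\sum_y\mu_N(y)\prod_{x_1,\dots,x_{N-1}}
f(x_1,\dots,x_{N-1},y)^{\,n_1(x_1)\cdots n_{N-1}(x_{N-1})}.
\]
Then $C_{\ba'}[f]=c(n)$ and $F_\xi(t)=c(\tilde n)$. Let $v=F(t)$. On each side
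of Eq.~(\ref{eq:frob}), add the coefficients of those monomials on whose
exponents $c$ takes the value $v$. The real number $v$ only selects monomials;
it is not reduced. We obtain
\[
\PP(C_{\ba'}[f]=v)\equiv\PP(F_\xi(t)=v)=\PP(F_\xi=F).
\]
In the same way $\PP(C_{\ba'}[g]=v)\equiv\PP(G_\eta=F)$. By
Eq.~(\ref{eq:laws}), $\Delta\equiv0$. This is a contradiction.

\emph{Step 4. Reading off the table.} Restrict $\mu_N$ to those $y$ for which
all $f(\xi_\bi,y)$ are positive, and let $\pi_\xi$ be the image of this measure
under $y\mapsto(\log f(\xi_\bi,y))_\bi$. Define $\pi'_\eta$ likewise from $g$.
Then
\[
F_\xi(t)=\int\exp\Big(\sum_\bi u_\bi t_\bi\Big)\,d\pi_\xi(u),
\]
and similarly for $G_\eta$. The exponentials belonging to finitely many
distinct vectors $u$ are linearly independent. Indeed, choose $t$ at which the
polynomials $\sum_\bi u_\bi t_\bi$ take distinct values, and multiply
$t^1_1,\dots,t^1_r$ by a common variable. So the function determines the
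measure, and by Step 3 the random measures $\pi_\xi$ and $\pi'_\eta$ have the
same law.

Since $f$ is positive, $\pi_\xi$ has mass one. Hence so has $\pi'_\eta$, and
$g$ is positive. Given $\xi$, independent samples of the last variable produce
independent vectors of law $\pi_\xi$. Therefore the arrays
$(f(X_\bi))_{\bi\in\{1,\dots,r\}^N}$ and the corresponding arrays of $g$ have
the same law. As $r$ is arbitrary, so do the infinite arrays.

An infinite array almost surely determines the reduced table. Two indices in
the $k$-th direction carry the same state exactly when their sections of the
array coincide, and the weights are the limiting frequencies of these classes.
Thus $f$ and $g$ are equivalent.
\end{proof}

\begin{corollary}\label{cor:tables}
For every size $n_1\times\dots\times n_N$ with $N\geq2$ there is an integer $A$
with the following property. Let two tables of probabilities of this size, at
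least one of them strictly positive, have the same entropies $S_{\ba,1}$ for
$\ba\in\{1,\dots,A\}^N\setminus\{\mathbf 1\}$. Then they differ by an element
of $\mathcal S_{n_1}\times\dots\times\mathcal S_{n_N}$.
\end{corollary}

\begin{proof}
The differences $Z_\ba[f]-Z_\ba[g]$ are polynomials in the entries of the two
tables. By Hilbert's basis theorem, finitely many of them generate the same
ideal as all of them. Now apply Theorem~\ref{thm:complete}.
\end{proof}

For $N=2$ we shall use the compactness theorem of Lov\'asz and Szegedy
\cite{LSz}. It says that a sequence of kernels bounded by $M$ has a subsequence
which, after pull-back to $[0,1]^2$ by suitable measure preserving maps of the
two variables, converges to a kernel bounded by $M$ in the cut norm
$\|h\|_\square=\sup_{U,V}|\int_{U\times V}h|$. The theorem is stated in
\cite{LSz} for symmetric kernels, but its proof does not use symmetry. Each
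$Z_{(a,b)}$ is continuous for this convergence, as one sees by replacing one
factor at a time in Eq.~(\ref{eq:Z}). Theorem~\ref{thm:complete} identifies the
limit, which gives the following.

\begin{corollary}\label{cor:cut}
Let $f$ be a positive step kernel in two variables, and let $g_n$ be uniformly
bounded kernels with $Z_{(a,b)}[g_n]\to Z_{(a,b)}[f]$ for all $a,b$. Then every
subsequence of $(g_n)$ has a further subsequence whose suitable pull-backs
converge in the cut norm to a step kernel equivalent to $f$.
\end{corollary}

In particular, a sequence of bipartite graphs converges to a given block model
with positive edge probabilities as soon as its densities of complete bipartite
graphs converge to those of the model.

\subsection{Stability of the reconstruction}

Denote by $\rho^{(k)}$ the PDF $\rho$ regarded as a function of two variables,
namely $x_k$ and the block of all the others. Its box entropies are again
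extensive, derived from norms, and invariant under product transformations. Let
$\varepsilon_A(\rho,\sigma)$ be the largest absolute difference between the
values at $\rho$ and at $\sigma$ of the entropies
\begin{equation}\label{eq:data}
S_{\mathbf 1,2}[\rho],\qquad S_{\ba,1}[\rho],\qquad
S_{(a,b),1}[\rho^{(k)}]\quad(1\leq k\leq N),
\end{equation}
where all replica numbers are at most $A$, and $|\ba|>1$, $ab>1$. The first of
these is the R\'enyi entropy of order two. For $N=2$ the third group repeats
the second.

\begin{theorem}\label{thm:stable}
Let $\rho$ be a positive step PDF in $N\geq2$ variables, and let
$M\geq\|\rho\|_\infty$. There are $A$, $C$ and $\gamma>0$, depending only on
$\rho$ and $M$, such that every PDF $\sigma$ in $N$ variables obeying the
stabilizing condition $\sigma\leq M$ satisfies
\begin{equation}\label{eq:stable}
\delta(\rho,\sigma)\leq C\,\varepsilon_A(\rho,\sigma)^\gamma .
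\end{equation}
\end{theorem}

The proof is in Subsection~\ref{sec:proofstable}. No step structure, positivity
or smoothness is required of $\sigma$. This uniformity lets us go beyond step
PDFs. Fix a phase space and $M>1$, and let $\mathcal D_M$ be the complete
metric space of PDFs bounded by $M$, with the $L^2$ distance.

\begin{corollary}\label{cor:generic}
There is a dense $G_\delta$ subset of $\mathcal D_M$ whose elements $\rho$ have
the following property: every PDF $\sigma$ with $\varepsilon_A(\rho,\sigma)=0$
for all $A$ satisfies $\delta(\rho,\sigma)=0$.
\end{corollary}

\begin{proof}
Positive step PDFs are dense in $\mathcal D_M$: average over a fine grid and
mix with a small amount of the constant $1$. For each such $\tau$ take the
constants $A,C,\gamma$ of Theorem~\ref{thm:stable}, and put
\[
U(\tau,n)=\{\rho\in\mathcal D_M:C\,\varepsilon_A(\tau,\rho)^\gamma<1/n\}.
\]
This is an open neighbourhood of $\tau$. By Baire's theorem,
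$\bigcap_n\bigcup_\tau U(\tau,n)$ is a dense $G_\delta$ set. Let $\rho$ belong
to it, and let $\sigma$ have the same data. Then $\sigma\leq M$ by
Lemma~\ref{lem:bounded}. If $\rho\in U(\tau,n)$, Theorem~\ref{thm:stable}
places both $\rho$ and $\sigma$ within $1/n$ of $\tau$. Hence
$\delta(\rho,\sigma)<2/n$ for every $n$.
\end{proof}

\subsection{Limits of the reconstruction}

\paragraph{Counter example 2, a discrete distribution with zeros.}
Consider the PDFs $3B_1$ and $3B_2$, with $B_1,B_2$ as in
Subsection~\ref{sec:cex1}. Neither graph has a cycle of length four. So in a
non-zero term of $Z_{(a,b)}$, either all sampled rows coincide or all sampled
columns coincide. In both cases there are $6\cdot2^a+6\cdot2^b-12$ such terms,
all with the same value. All box entropies, of every order $q$, therefore
agree, although the tables are not equivalent.

\begin{remark}
A step PDF $\rho$ with zeros is still determined by the box entropies of the
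mixture $(1+\rho)/2$, by Theorem~\ref{thm:complete}. These are no longer
extensive as functionals of $\rho$.
\end{remark}

\paragraph{Counter example 3, a positive continuous distribution.}
Let $\Omega_1$ be the unit disc and $\Omega_2$ the unit circle with its uniform
measure. Let $\psi$ be a smooth radial function, compactly supported in the
open disc, with integral one. For $v=(R\cos\varphi,R\sin\varphi)$ put
\begin{align*}
L_2(v)&=v_1^4-v_2^4=R^4\cos2\varphi,\\
L_4(v)&=v_1^4-6v_1^2v_2^2+v_2^4=R^4\cos4\varphi .
\end{align*}
For small $\epsilon>0$ and $j=2,4$, the function
$\pi^{-1}+\epsilon L_j(\partial)\psi$ is the density of a probability measure
$m^{(j)}$ on the disc. Its Laplace transform has the form
\[
\Lambda_j(v)=\Lambda_0(R)+\epsilon\,\Psi(R)\,R^4\cos j\varphi,\qquad\Psi(0)=1,
\]
where $\Lambda_0$ and $\Psi$ do not depend on $j$. On
$(\Omega_1,m^{(j)})\times\Omega_2$ consider the kernel
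$h_j(u,e)=\exp(u\cdot e)$. Integrating first over the disc gives
\[
Z_{(a,b)}[h_j^q]=\E\,\Lambda_j\big(q(e_1+\dots+e_b)\big)^a .
\]
The law of $e_1+\dots+e_b$ is invariant under rotations, and $\cos2\varphi$ and
$\cos4\varphi$ have the same law for uniform $\varphi$. So this quantity does
not depend on $j$. In particular $h_2$ and $h_4$ have the same integral, and
the normalized PDFs have the same box entropies for all $a,b,q$.

On the other hand,
\[
T_j=\E\prod_{i\leq2,\ l\leq4}\log h_j(u_i,e_l)
=\tfrac1{16}\E(u_1\cdot u_2)^4=\tfrac1{16}\big\|\E\,u^{\otimes4}\big\|^2 .
\]
The symmetric tensor $\E\,u^{\otimes4}$ corresponds to the quartic form
$c|v|^4+24\epsilon L_j(v)$, where $c$ does not depend on $j$. The tensors of
$L_2$ and $L_4$ have squared norms $2$ and $8$. Both are orthogonal to the
tensor of $|v|^4$, because their averages over rotations vanish. Thus
$T_2\neq T_4$. Since the logarithm is bounded and Lipschitz on the range of the
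kernels, $|T_2-T_4|$ is at most a constant times $\delta(h_2,h_4)$. The two
PDFs are therefore at positive distance.

\section{Conclusions}

For strictly positive distributions on finite grids, the three requirements
that motivated the GRE can be met together. The box entropies are extensive,
they are logarithms of norms, and they determine the distribution up to
relabellings of the separate variables. The competing distribution may be
arbitrary. If it is bounded, finitely many of the entropies in
Eq.~(\ref{eq:data}) give a H\"older stable reconstruction, and all of them
together determine a generic bounded PDF. We have not obtained useful bounds on
the number of replicas or on the H\"older exponent. We also leave open whether
some larger family of extensive norms determines every bounded PDF.

\section{Appendix}

\subsection{Reduction to step kernels}

We use repeatedly the following \emph{support principle}. Let $U_1,\dots,U_n$
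be independent copies of a random element $U$ of a separable metric space. If a
closed condition holds almost surely for $(U_1,\dots,U_n)$, then it holds for
all $n$-tuples of points in the support of the law of $U$, repetitions
included. Moreover, $U$ lies in this support almost surely.

\begin{lemma}\label{lem:bounded}
If $Z_\ba[g]\leq M^{|\ba|}$ for all $\ba$, then $g\leq M$ almost everywhere.
\end{lemma}

\begin{proof}
Take $\ba'=(n,1,\dots,1)$ in Eq.~(\ref{eq:C}). The bound on the moments gives
$C_{\ba'}[g]\leq M^n$ almost surely. Fix $x_2,\dots,x_{N-1}$ outside a null
set, and let $U(x_1)\in L^2(m_N)$ be the function
$y\mapsto\min(g(x_1,\dots,x_{N-1},y),M+1)$. On functions with values in
$[0,M+1]$, the condition $\int U_1\cdots U_n\,dm_N\leq M^n$ is closed in $L^2$.
By the support principle, $\int U(x_1)^n\,dm_N\leq M^n$ for almost every $x_1$.
Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:step}
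If $f$ is a positive step kernel and $Z_\ba[g]=Z_\ba[f]$ for all $\ba$, then
$g$ is a step kernel.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounded}, $g\leq M=\|f\|_\infty$.

\emph{Parallel lines.} Let $j\neq k$. Fix the coordinates other than
$x_j,x_k$, and let $\ell(x_j)\in L^2(m_k)$ be $g$ as a function of $x_k$. The
scalar product $\langle\ell(x_j),\ell(x_j')\rangle$ is a variable of the type
(\ref{eq:C}), with integration over the $k$-th factor, two samples from the
$j$-th, and one from each other factor. By Eq.~(\ref{eq:laws}) it lies almost
surely in a fixed finite set $V$. For almost every choice of the fixed
coordinates, the support principle shows that $\|\ell(x_j)\|_2^2\in V$ almost
surely as well. Hence $\|\ell(x_j)-\ell(x_j')\|_2^2\in V+V-2V$. So there is
$\beta>0$ such that, for all $j\neq k$, this squared distance is almost surely
either zero or at least $\beta$.

\emph{Parallel sections.} Let $D$ be a function of $n$ variables with
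$|D|\leq M$. Suppose that, in each coordinate direction, its restriction to
almost every line has squared norm zero or at least $\beta$. We claim that
\begin{equation}\label{eq:gap}
\|D\|_2^2=0\quad\text{or}\quad\|D\|_2^2\geq\beta\,(\beta/M^2)^{n-1}.
\end{equation}
This is clear for $n=1$. Let $n>1$ and $\|D\|_2>0$, and let $E$ be the set of
values of the last variable for which the section of $D$ is not null. By
Fubini's theorem, almost every line in the last direction is supported in $E$,
and a set of these lines of positive measure has squared norm at least $\beta$.
So $E$ has measure at least $\beta/M^2$. The induction hypothesis applies to
almost every section over $E$, and Eq.~(\ref{eq:gap}) follows.

\emph{Finiteness.} Let $s_j(x_j)$ be the section of $g$ at $x_j$, regarded as
an $L^2$ function of the other $N-1$ variables. For almost every pair
$(x_j,x_j')$, Eq.~(\ref{eq:gap}) applies to $D=s_j(x_j)-s_j(x_j')$. By the
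support principle, the distances between distinct points in the support of the
law of $s_j$ are bounded below. Since $L^2$ is separable, this support is
countable. Up to a null set, the level sets of $s_j$ thus form a countable
partition of $\Omega_j$.

Averaging in $x_j$ over this partition does not change $g$. This holds for
every $j$, so $g$ is a function on a product of countable probability spaces.
On a countable probability space, the functions with values in $[0,M]$ form a
compact subset of $L^2$. The support of the law of $s_j$ is a uniformly
separated subset of such a compact set, so it is finite.
\end{proof}

\subsection{Proof of the stability of the reconstruction
(Theorem~\ref{thm:stable})}\label{sec:proofstable}

\subsubsection{A bounded number of steps}

\begin{lemma}\label{lem:loj}
Let $\rho\leq M$ be a positive step kernel and let $K\geq1$. There are $A_1$,
$C$ and $0<\gamma_1\leq1$ such that every step kernel $\tau\leq M$ with at most
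$K$ cells in each factor satisfies
\[
\delta(\rho,\tau)\leq C\max_{\ba\in\{1,\dots,A_1\}^N}
|Z_\ba[\tau]-Z_\ba[\rho]|^{\gamma_1}.
\]
\end{lemma}

\begin{proof}
Parametrize $\tau$ by its entries and weights, allowing zero weights. The
parameters form a compact semialgebraic set, and the differences
$Z_\ba[\tau]-Z_\ba[\rho]$ are polynomials in them. By Hilbert's basis theorem
there is $A_1$ such that all these polynomials vanish whenever those with
$\ba\in\{1,\dots,A_1\}^N$ do. In that case $\delta(\rho,\tau)=0$, by
Theorem~\ref{thm:complete}.

The function $\delta(\rho,\tau)^2$ is semialgebraic, being the minimum of a
polynomial over finite coupling matrices. It is continuous, because a small
change of the weights can be followed by a small change of the couplings. We
conclude by the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $u,v$
are continuous semialgebraic functions on a compact semialgebraic set, and $v$
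vanishes wherever $u$ does, then $|v|^n\leq C|u|$ for some $n\geq1$ and $C$.
\end{proof}

Write $\varepsilon=\varepsilon_A(\rho,\sigma)$. Since
$\delta(\rho,\sigma)\leq M$, it suffices to treat small $\varepsilon$. All the
integrals that define the entropies (\ref{eq:data}) lie between $1$ and a power
of $M$. Their values for $\rho$ and $\sigma$ therefore differ by at most
$C\varepsilon$. Here and below, $C$ denotes constants independent of $\sigma$.

\subsubsection{Two variables}

Regard a bounded kernel $h$ as an integral operator from $L^2(m_2)$ to
$L^2(m_1)$, and let $G_h=hh^*$ and $H_h=h^*h$. The kernels of these operators
are the scalar products of rows and of columns of $h$. We write
$\|\cdot\|_{\mathrm{op}}$ for the operator norm; $\|\cdot\|_2$ is the
Hilbert--Schmidt norm.

Let $V\subset[0,M^2]$ be the finite set of values of $G_\rho$ and $H_\rho$. Let
$\kappa>0$ be a lower bound for the distances between its distinct points. Fix
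$\eta>0$ such that
\begin{equation}\label{eq:eta}
2M\sqrt\eta<\kappa/2,\qquad 2M\eta+M^2\eta<\kappa/4 .
\end{equation}

\emph{Step 1. If $A$ is large and $\varepsilon$ is small, then
$\delta(\rho,\sigma)<\eta$.} Otherwise there are PDFs $\sigma_n\leq M$ with
$\varepsilon_n(\rho,\sigma_n)\to0$ and $\delta(\rho,\sigma_n)\geq\eta$. By
Corollary~\ref{cor:cut} we may assume that they converge in the cut norm to a
step kernel $\tilde\rho$ equivalent to $\rho$. Then
$\langle\sigma_n,\tilde\rho\rangle\to\|\tilde\rho\|_2^2$. The R\'enyi entropy
in Eq.~(\ref{eq:data}) gives $\|\sigma_n\|_2\to\|\tilde\rho\|_2$. Hence
$\|\sigma_n-\tilde\rho\|_2\to0$, a contradiction.

After pull-back to suitable couplings, we may therefore assume that $\rho$ and
$\sigma$ live on the same phase space and that $\|\sigma-\rho\|_2\leq\eta$.

\emph{Step 2. The scalar products are close to $V$.} Let
$p(t)=\prod_{v\in V}(t-v)$, so that
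$|p(t)|\geq(\kappa/2)^{|V|-1}\dist(t,V)$. The integral of
$p(G_\sigma(x,x'))^2$ is a linear combination of $1$ and the numbers
$Z_{(2,b)}[\sigma]$ with $b\leq2|V|$. The same combination vanishes for $\rho$.
Taking $A\geq2|V|$, and arguing likewise with columns, we get
\begin{equation}\label{eq:nearV}
\|\dist(G_\sigma,V)\|_2+\|\dist(H_\sigma,V)\|_2\leq C\sqrt\varepsilon .
\end{equation}

\emph{Step 3. Averaging most of the columns.} Call $y$ \emph{good} if
$\|\sigma(\cdot,y)-\rho(\cdot,y)\|_2\leq\sqrt\eta$, and let $Y$ be the set of
good points. Its complement has measure at most $\eta$. On $Y\times Y$ we have
$|H_\sigma-H_\rho|\leq2M\sqrt\eta<\kappa/2$, so there
$|H_\sigma-H_\rho|=\dist(H_\sigma,V)$.

Let $Y_1,\dots,Y_d$ be the non-null intersections of $Y$ with the column cells
of $\rho$. Let $Q$ be the orthogonal projection that averages a function over
each $Y_j$ and leaves it unchanged outside $Y$. Put $\bar\sigma=\sigma Q$ and
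$R=\sigma(1-Q)$. Functions in the range of $1-Q$ are supported in $Y$ and have
mean zero on each $Y_j$. Therefore
\[
R^*R=(1-Q)\big[(H_\sigma-H_\rho)\mathbf 1_{Y\times Y}\big](1-Q),
\]
and $\|RR^*\|_2=\|R^*R\|_2\leq C\sqrt\varepsilon$ by Eq.~(\ref{eq:nearV}).
Since $G_\sigma=G_{\bar\sigma}+RR^*$, it follows that
\begin{equation}\label{eq:bar}
\|G_\sigma-G_{\bar\sigma}\|_2+\|\dist(G_{\bar\sigma},V)\|_2
\leq C\sqrt\varepsilon .
\end{equation}

\emph{Step 4. A partition of all the rows.} Partition the rows so that, for
each $j$, the average of $\sigma(x,\cdot)$ over $Y_j$ varies by at most $\eta$
on each cell. At most $(M/\eta+1)^d$ cells are needed. On a product of two
cells, $G_{\bar\sigma}$ varies by at most $2M\eta+M^2\eta<\kappa/4$; the second
term accounts for the columns outside $Y$.

If on such a product $G_{\bar\sigma}$ comes within $\kappa/4$ of some $v\in V$,
then $|G_{\bar\sigma}-v|=\dist(G_{\bar\sigma},V)$ throughout the product. If it
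does not, then any $v\in V$ satisfies
$|G_{\bar\sigma}-v|\leq(4M^2/\kappa)\dist(G_{\bar\sigma},V)$ there. By
Eq.~(\ref{eq:bar}) we obtain a kernel $\widehat G$, constant on products of
cells, with $\|G_\sigma-\widehat G\|_2\leq C\sqrt\varepsilon$. If $P$ is the
projection that averages over the cells, then
\[
\|(1-P)\sigma\|_{\mathrm{op}}^2
=\|(1-P)(G_\sigma-\widehat G)(1-P)\|_{\mathrm{op}}\leq C\sqrt\varepsilon .
\]
Exchanging rows and columns in Steps 3 and 4 gives a similar projection $P'$.
The step kernel $\tau=P\sigma P'$ then satisfies
\begin{equation}\label{eq:op}
0\leq\tau\leq M,\qquad\|\sigma-\tau\|_{\mathrm{op}}\leq C\varepsilon^{1/4}.
\end{equation}
It has at most $K$ cells in each factor, where $K$ depends only on $\rho$ and
$M$. In particular $K$ does not depend on $A$, so we may take $A\geq A_1$, with
$A_1$ from Lemma~\ref{lem:loj}.

\emph{Step 5. Conclusion.} Replace $\sigma$ by $\tau$ in one factor of
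Eq.~(\ref{eq:Z}) at a time. When all samples but the two in that factor are
fixed, the other factors form a function of the first sample times a function
of the second. Hence
$|Z_\ba[\sigma]-Z_\ba[\tau]|\leq|\ba|M^{|\ba|-1}\|\sigma-\tau\|_{\mathrm{op}}$.
Lemma~\ref{lem:loj} and Eq.~(\ref{eq:op}) give
$\delta(\rho,\tau)\leq C\varepsilon^{\gamma_1/4}$. Finally, $\tau$ is an
orthogonal projection of $\sigma$ in $L^2$, so
\[
\|\sigma-\tau\|_2^2=\|\sigma\|_2^2-\|\tau\|_2^2
\leq C\varepsilon+\|\rho\|_2^2-\|\tau\|_2^2
\leq C\varepsilon+2M\delta(\rho,\tau).
\]
The triangle inequality gives Eq.~(\ref{eq:stable}) with $\gamma=\gamma_1/8$.

\subsubsection{Many variables}

Each $\rho^{(k)}$ is a positive step PDF in two variables. By the case just
proved, for large $A$,
\[
\theta_0:=\max_k\delta(\rho^{(k)},\sigma^{(k)})\leq C\varepsilon^{\gamma_2}
\]
with some $0<\gamma_2\leq1$. Let $\theta>\theta_0$. For each $k$, choose
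couplings for which the expression in Eq.~(\ref{eq:delta}), applied to
$\rho^{(k)}$ and $\sigma^{(k)}$, is less than $\theta$.

Let $d_k$ be the number of distinct rows of $\rho^{(k)}$. Using the coupling of
the second variables, take the conditional expectation of each of these rows
given the second variable of $\sigma^{(k)}$. This gives functions
$r_1,\dots,r_{d_k}$, and by Jensen's inequality
\[
\int\min_j\|\sigma^{(k)}(x,\cdot)-r_j\|_2^2\,dm_k'(x)\leq\theta^2,
\]
where $m'_k$ is the measure on the $k$-th factor of the phase space of
$\sigma$. Partition this factor according to the first minimizing index, and
let $P_k$ average over the partition. Then $\|\sigma-P_k\sigma\|_2\leq\theta$.

The step kernel $\tau=P_1\cdots P_N\sigma$ has at most $\max_kd_k$ cells in
each factor, and $\|\sigma-\tau\|_2\leq N\theta$. Consequently
$|Z_\ba[\sigma]-Z_\ba[\tau]|\leq|\ba|M^{|\ba|-1}N\theta$. After increasing $A$
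once more, Lemma~\ref{lem:loj} gives
\[
\delta(\rho,\sigma)\leq N\theta+C(\varepsilon+\theta)^{\gamma_1}.
\]
Letting $\theta$ decrease to $\theta_0$ proves Eq.~(\ref{eq:stable}) with
$\gamma=\gamma_1\gamma_2$. \ \rule{0.5em}{0.5em}

\end{document}
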